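# Uniform Blocking Approximation and Statistical Multiplexing Gain of Virtual Base Station Pools with Two-Cell Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud radio access network lets $M$ virtual base stations (VBSs) share $N$ units of computational resource. Liu, Zhou, Gong, Niu and Xu approximated the blocking probability of a large pool in which each session uses one cell. We sharpen their theorem and extend it to unequal computational demands, mixed traffic, and real-time sessions served by two cells on an arbitrary cooperation graph. We assume bounded radio capacities and demands, loads bounded above, some unit-demand local traffic at every VBS, and nondecreasing service rates at cooperating VBSs. A single formula covers overload, critical load and underload, up to a capacity beyond which the effect of pooling is exponentially small. Its error is $O(1/N)$ times the probability that the pool is full. For small tolerances that are not exponentially small, it dimensions a large pool to within one unit. This requires a sensitivity condition, which holds for real-time pools and for the original model with nondecreasing rates. For a fixed class mix in the latter and a fixed small tolerance, the required capacity per VBS converges at rate $1/M$, rather than $M^{-3/4}$, to a limit below the mean occupancy. With three-cell sessions, we show that the required capacity can exceed the mean by $M/30$.

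**Index Terms:** C-RAN, VBS pooling, statistical multiplexing, coordinated multipoint, loss networks.

## I. Introduction

A cloud radio access network (C-RAN) moves the baseband processing of many cells into one pool of virtual base stations (VBSs). The cells rarely peak together, so the pool needs less computational resource than stand-alone base stations would. Centralization also requires expensive fronthaul. A designer therefore needs to know how much a pool of a given size saves, and at what cost in blocking.

Liu *et al.* [1] studied this question with a Markov model that has a radio constraint at each VBS and one common computational constraint. Let $\mu$ and $\sigma^2$ be the mean and variance of the total occupancy when the common constraint is removed. For a homogeneous pool with capacity $N=\mu+\alpha\sigma$ and $\alpha>0$, their main result [1, Theorem 3] approximates the extra blocking due to pooling by

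$$
\frac{1}{\sqrt{2\pi}\,\sigma}\cdot\frac{1}{e^{\alpha^2/2}-1}. \tag{1}
$$

They deduce that the residual pooling gain decays at a rate between $M^{-1/2}$ and $M^{-3/4}$. No error bound is given. Unequal demands, coexisting traffic types and coordinated multipoint (CoMP) sessions are listed as future work. A related model of fronthaul sharing appears in [2].

With real-time traffic, the model of [1] is a tree loss network of the kind studied by Mitra [3]. Refined asymptotics are known for networks with fixed topology and growing capacities [4], [5]. The formula closest to ours is the uniform approximation of Mitra and Morrison [6] for one resource shared by independent sources. Our contour argument uses the same classical method [7]–[9]. To our knowledge, these results do not cover a growing number of small cells coupled by CoMP. Such cells remain dependent even when the computational constraint is removed.

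To handle the dependence we use ideas from approximate counting. Heilmann and Lieb [10] located the zeros of matching polynomials. Chen and Gu [11] gave a recursive coupling for log-concave Holant measures, which include degree-constrained subgraphs. Shao and Shi [12] recently derived zero-free regions from this coupling, with a width that depends on the maximum degree. We prove a variant whose width depends only on the total load at a vertex and which allows complex vertex factors. Both features are needed here. Passing from zero-freeness to local limit estimates follows Jain *et al.* [13], who treat matchings and independent sets, and Dobrushin and Tirozzi [14].

Our contributions, under assumptions A1–A3 of Section II, are the following.

- We give a blocking formula that is uniform over cooperation graphs and heterogeneous pools, and requires no light-load condition (Theorem 1). Its error is $O(1/N)$ times the probability that the pool is full. In the model of [1] with nondecreasing rates, it has relative error $O(1/N)$ for the extra blocking, whereas the relative error of (1) does not vanish.
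- We find the critical capacity of a large pool to within one unit, under a sensitivity condition and for tolerances between an exponentially small level and a small constant (Theorem 2). The result corrects both the limit and the exponent $3/4$ in [1].
- We show that the dimensioning result fails if sessions may use three cells (Theorem 3).

Section II sets up the model. Sections III and IV treat blocking and multiplexing gain. Section V gives examples, Section VI gives a numerical check, and Section VII concludes. The main proofs are in the appendices.

## II. Model Formulation

Following [1], we call units of radio and computational resource r-servers and c-servers. There are $M$ VBSs. VBS $v$ owns $K_v\in\{1,\dots,K\}$ r-servers, and all VBSs share $N$ c-servers.

### A. Sessions and Admission Control

There are finitely many session types. Type $j$ has a serving set $\partial j$, consisting of one VBS (a *local* type) or two VBSs (a *cooperative* type). A session holds one r-server at each serving VBS and $c_j\in\{1,\dots,\bar c\}$ c-servers. It is blocked if any of these is unavailable.

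Arrivals are independent Poisson processes with rates $\lambda_j>0$. When $n\ge1$ sessions of type $j$ are present, their total departure rate is $f_j(n)>0$, and $f_j(0)=0$. The type is *real-time* if $f_j(n)=nf_j(1)$, and *delay-tolerant* if $f_j(n)=f_j(1)$ for $n\ge1$. Its load is $a_j=\lambda_j/\min_n f_j(n)$, with the minimum over feasible $n\ge1$.

Fix any $\Lambda\ge1$. We assume the following.

- **A1.** Cooperative types are real-time. At a VBS that serves a cooperative type, every local $f_j$ is nondecreasing.
- **A2.** Every VBS $v$ satisfies $\sum_{j:\,v\in\partial j}a_j\le\Lambda$.
- **A3.** Every VBS has a local type with $c_j=1$ and $\lambda_j/f_j(1)\ge1/\Lambda$.

All VBSs may be different, and each may have any number of cooperating neighbors. A pool is *basic* if it has no cooperative types and one local type per VBS. Any fixed collection of the VBS classes of [1], with finite $K_v$, gives basic pools satisfying A1–A3.

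### B. Stationary Distribution

Let $u_j$ be the number of type-$j$ sessions, and put

$$
S(\boldsymbol u)=\sum_j c_ju_j,\qquad w_j(n)=\frac{\lambda_j^n}{f_j(1)\cdots f_j(n)}.
$$

Let $\mathbb U$ be the set of states satisfying the radio constraints. By detailed balance, the stationary distribution is proportional to $\prod_jw_j(u_j)$ on $\{\boldsymbol u\in\mathbb U:S(\boldsymbol u)\le N\}$.

We call the pool with $N=\infty$ *unconstrained*. Its stationary session counts are $U_j$, and its number of busy c-servers is $S$. The actual stationary distribution is the unconstrained one conditioned on $S\le N$. Define

$$
Z(x)=\sum_{\boldsymbol u\in\mathbb U}x^{S(\boldsymbol u)}\prod_jw_j(u_j),\qquad
\kappa(\theta)=\ln\frac{Z(e^\theta)}{Z(1)}.
$$

Then $S$ has mean $\mu=\kappa'(0)$ and variance $\sigma^2=\kappa''(0)$.

## III. Blocking Probability

### A. Exact Expression

Let $Z_j$ be defined like $Z$, with $K_v$ reduced by one for each $v\in\partial j$. Let $P_j^{\mathrm b}$ be the blocking probability of type $j$, and $P^{\mathrm{bc}}$ the probability that all c-servers are busy. Since Poisson arrivals see time averages,

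$$
1-P_j^{\mathrm b}=\frac{[x^N]\,x^{c_j}Z_j(x)/(1-x)}{[x^N]\,Z(x)/(1-x)},\qquad
P^{\mathrm{bc}}=\frac{\Pr\{S=N\}}{\Pr\{S\le N\}}, \tag{2}
$$

where $[x^N]$ extracts a power series coefficient. Put

$$
T_j(z)=\frac{z^{c_j}Z_j(z)}{Z(z)},\qquad
D_j(z)=\frac{T_j(1)-T_j(z)}{1-z},\qquad
d_j=D_j(1)=T_j'(1).
$$

The unconstrained pool has blocking probability $B_j=1-T_j(1)$, so the extra blocking is $P_j^{\mathrm b}-B_j$. If $\chi_j$ indicates that some VBS in $\partial j$ is full, differentiation gives

$$
d_j=c_j(1-B_j)-\operatorname{Cov}(\chi_j,S). \tag{3}
$$

### B. Large Pool Approximation

Given $N$, let $\theta$ solve $\kappa'(\theta)=N$, and set

$$
z=e^\theta,\qquad \sigma_\theta^2=\kappa''(\theta),\qquad
y=\operatorname{sgn}(\theta)\sqrt{2(N\theta-\kappa(\theta))}.
$$

With $\phi$ and $\Phi$ the standard normal density and distribution function, define

$$
H(N)=\left[\sigma_\theta\frac{\Phi(y)}{\phi(y)}+R\right]^{-1},\qquad
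R=\frac{\sigma_\theta}{y}+\frac1{1-z}. \tag{4}
$$

At $\theta=0$, $R$ takes its limiting value $1/2+\kappa'''(0)/(6\sigma^2)$. These definitions also apply to noninteger $N$.

**Theorem 1 (Uniform Blocking Probability).** *Fix $\bar\theta>0$. There are constants $C$ and $N_0$, depending only on $K,\bar c,\Lambda,\bar\theta$, such that every pool satisfying A1–A3 has the following properties.*

1. *For every integer $N$ with $N_0\le N\le\kappa'(\bar\theta)$ and every type $j$,*

$$
P^{\mathrm{bc}}=H(N)(1+\varepsilon_0),\qquad
P_j^{\mathrm b}=B_j+H(N)\bigl(D_j(z)+\varepsilon_j\bigr), \tag{5}
$$

   *where $|\varepsilon_0|,|\varepsilon_j|\le C/N$.*

2. *For $N>\kappa'(\bar\theta)$, we have $|P_j^{\mathrm b}-B_j|\le Ce^{-M/C}$.*

3. *If the pool is basic and its rates $f_j$ are nondecreasing, then $D_j(z)\ge1/C$ for $0<z\le e^{\bar\theta}$. In this case (5) gives the extra blocking with relative error $O(1/N)$.*

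*Proof.* The proof is in Appendix B, using the estimates of Appendix A. ∎

The range in part 1 extends from a constant number of c-servers to a capacity exceeding $\mu$ by a multiple of $M$. Near the mean, the formula reduces to stationary moments of the unconstrained pool.

**Corollary 1 (Critical Load).** *Assume A1–A3 and fix $\alpha_0$. Uniformly over positive integers $N=\mu+\alpha\sigma$ with $|\alpha|\le\alpha_0$,*

$$
P_j^{\mathrm b}-B_j=\frac{d_j}{\sigma}\,\frac{\phi(\alpha)}{\Phi(\alpha)}+O(1/M). \tag{6}
$$

*Proof.* This is shown at the start of Appendix C. ∎

**Remark 1.** In a homogeneous basic pool, (3) gives $d_j=1-B_j-B_j(K_v-\mathrm EU_j)<1$. As $M\to\infty$ with $\alpha$ tending to a positive limit, the true extra blocking divided by (1) tends to

$$
d_j\,\frac{1-e^{-\alpha^2/2}}{\Phi(\alpha)}<1.
$$

Thus the error of (1) has the same order as (1) itself. There are two causes. The derivation in [1] replaces the Gaussian tail by $e^{-\alpha^2/2}$. It also neglects the change in radio blocking, which has order $M^{-1/2}$.

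**Remark 2.** The order $1/N$ in (5) is attained. Take a basic pool with $K_v=1$, $a_j=1$ and $N=M/2$. Put $p=2^{-M}\binom M{M/2}$ and $\hat p=\sqrt{2/(\pi M)}$. Then $P^{\mathrm{bc}}=2p/(1+p)$ and $H=2\hat p/(1+\hat p)$. Stirling's formula gives $\varepsilon_0\sim-1/(4M)$.

## IV. Statistical Multiplexing Gain

We use the quality criterion of [1, Corollary 1]. For a tolerance $\delta>0$, let $N^*$ be the least integer such that $P_j^{\mathrm b}\le B_j+\delta$ for all types $j$ and all $N\ge N^*$. The residual pooling gain of [1] at this point is $(N^*-\mu)/\sum_vK_v$.

Let $d=\max_jd_j$. We require $d$ to be bounded away from zero. This holds automatically for basic pools with nondecreasing rates, by Theorem 1, and for all real-time pools, by Section V-A.

**Theorem 2 (Critical Tradeoff Point).** *Fix $d_0>0$. There are positive constants $\theta_0,\delta_0,\gamma_0,M_0,C_1$ such that the following holds whenever A1–A3 hold, $d\ge d_0$, $M\ge M_0$ and $e^{-\gamma_0M}\le\delta\le\delta_0$. All constants, including implied ones, depend only on $K,\bar c,\Lambda,d_0$.*

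1. *The equation $H(N)\max_jD_j(z)=\delta$ has a unique real solution $\hat N$ with $|\theta|\le\theta_0$. For some $\varepsilon=O(\delta+M^{-1/2})$ with $0<\varepsilon<1/2$,*

$$
\lceil\hat N-\varepsilon\rceil\le N^*\le\lceil\hat N+\varepsilon\rceil. \tag{7}
$$

2. *If $\alpha^*$ solves $\phi(\alpha^*)/\Phi(\alpha^*)=\delta\sigma/d$, then*

$$
N^*=\mu+\alpha^*\sigma+O\bigl(1+(\alpha^*)^2\bigr). \tag{8}
$$

3. *Let $\theta_\delta\in(-\theta_0,0)$ solve $\max_j[T_j(1)-T_j(e^{\theta_\delta})]=\delta$. Then $\kappa'(\theta_\delta)=\mu-(\delta\sigma^2/d)(1+O(\delta))$. If $M\delta^2\ge C_1$, then*

$$
N^*=\kappa'(\theta_\delta)+\frac d\delta\left[1+O\!\left(\delta+\frac1{M\delta^2}\right)\right]. \tag{9}
$$

*Proof.* The proof is in Appendix C. ∎

The theorem has two limiting regimes.

*Case 1: $M\delta^2$ small.* By (8), the residual gain has order $\sqrt{\ln(1/(M\delta^2))/M}$. This agrees with the exponent $1/2$ in [1], up to the logarithm.

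*Case 2: $M\delta^2$ large.* Now $N^*<\mu$. For basic pools with nondecreasing rates, fixed class proportions and fixed $\delta$, the number $\kappa'(\theta_\delta)/M$ does not depend on $M$. By (9), it is the limit of $N^*/M$, and the remaining gap has order $1/(\delta M)$. The exponent $3/4$ in [1] comes from the pole of (1) at $\alpha=0$, which is absent from (6).

Loss networks with longer routes are known to have phase transitions [15], [16]. The next theorem shows how one affects pooling.

**Theorem 3 (Three-Cell Cooperation).** *Allow serving sets of size three. There are constants $\Lambda$ and $\delta_1>0$, and arbitrarily large real-time pools satisfying A2 and A3 with $K=\bar c=1$, such that $N^*\ge\mu+M/30$ for every $\delta\le\delta_1$.*

*Proof.* The construction is in Appendix D. ∎

## V. Example Scenarios

Write $\mathrm E_z$ for expectation in the unconstrained pool with arrival rates $\lambda_jz^{c_j}$. Equating admission and departure rates gives

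$$
\lambda_jT_j(z)=\mathrm E_z f_j(U_j). \tag{10}
$$

Let $G_v(k;z)$ be the sum of $\prod_j w_j(u_j)z^{c_ju_j}$ over configurations of the local types of $v$ with at most $k$ sessions. Set it to zero for $k<0$.

### A. Real-Time Traffic

If all types are real-time, (10) gives $\kappa'(\theta)=\sum_jc_ja_jT_j(e^\theta)$. Differentiating at zero yields $\sigma^2=\sum_jc_ja_jd_j$, so

$$
d\ge\frac{\sigma^2}{\bar c\Lambda M}.
$$

By Lemma 2 below, this is at least a positive constant. Theorem 2 therefore applies on every cooperation graph.

For example, place identical VBSs with $K$ r-servers on a ring. Give each adjacent pair a cooperative type of load $b$ and demand $c$. Then $Z(z)$ is the trace of the $M$th power of the matrix

$$
\left[\frac{(bz^c)^{n'}}{n'!}\,G_v(K-n-n';z)\right]_{0\le n,n'\le K}.
$$

An individual $d_j$ can be negative. Arrange the VBSs in disjoint pairs with $K_v=c_j=1$, local load $a$ and cooperative load $b$. A cooperative type has

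$$
T_j(z)=\frac{z}{(1+az)^2+bz},\qquad d_j=\frac{1-a^2}{((1+a)^2+b)^2}.
$$

For $a>1$, (6) shows that limiting a large pool to about $\mu$ c-servers lowers the blocking probability of CoMP sessions.

### B. Delay-Tolerant and Mixed Traffic

Without cooperation, $Z(z)=\prod_vG_v(K_v;z)$, and a type at $v$ has

$$
T_j(z)=z^{c_j}\,\frac{G_v(K_v-1;z)}{G_v(K_v;z)}.
$$

A single delay-tolerant type of load $a$ gives $G_v(k;z)=\sum_{n\le k}(az)^n$. Adding a real-time type of load $b$ and demand $c$ on the same r-servers gives

$$
G_v(k;z)=\sum_{n+n'\le k}(az)^n\frac{(bz^c)^{n'}}{n'!}.
$$

Formula (5) is then explicit once the scalar equation $\kappa'(\theta)=N$ is solved.

## VI. Numerical Results

We use an example that can be checked by hand: a basic pool with $M=20$, $K_v=1$ and $a_j=1$. Here $z=N/(20-N)$ and $D_j(z)=1/(2+2z)$. The exact extra blocking is $\frac12\binom{19}N/\sum_{n\le N}\binom{20}n$.

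| $N$ | Exact | $H(N)D_j(z)$ | Formula (1) |
|---|---|---|---|
| 6 | 0.224 | 0.226 | not applicable |
| 10 | 0.0749 | 0.0757 | not applicable |
| 12 | 0.0277 | 0.0280 | 0.363 |
| 14 | 0.00566 | 0.00575 | 0.0451 |
| 16 | 0.000463 | 0.000473 | 0.00501 |

The relative error is below $3\%$ in every row. Radio blocking is heavy in this example, which enlarges the discrepancy described in Remark 1.

## VII. Conclusion

Under A1–A3, we obtained a uniform blocking formula for pools with two-cell cooperation, with an error of sharp order. Under the further conditions of Theorem 2, it determines the critical capacity to within one c-server. The dimensioning law can fail with three-cell sessions.

Some limitations remain. Our constants are not optimized and grow rapidly with $K$ and $\Lambda$. On a general cooperation graph, $Z$ has no simple closed form, although (6) and (8) need only stationary moments. Delay-tolerant cooperative sessions, unequal radio demands and bursty arrivals are not covered.

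## Appendix A: Estimates for the Unconstrained Pool

Throughout the appendices, $C$ and $\gamma$ are positive constants that may change from line to line. They depend only on the parameters allowed in the statement being proved. We write $a\asymp b$ for $\gamma b\le a\le Cb$.

An *instance* $I$ is a finite loopless multigraph with the following data.

- Each edge $e$ has a weight $x_e>0$ and a complex factor $\xi_e$.
- Each vertex $v$ has weights $g_v(0)\ge\dots\ge g_v(k_v)>0$, with $g_v(n)=0$ for $n>k_v$, and nonzero complex factors $\psi_v(0),\dots,\psi_v(k_v)$.
- If $v$ has an incident edge, $g_v(n+1)/g_v(n)$ is nonincreasing on $0\le n\le k_v$.

Draw an edge set $\mathcal F$ with probability proportional to $\prod_{e\in\mathcal F}x_e\prod_vg_v(X_v)$, where $X_v$ is the degree of $v$ in $\mathcal F$. Define

$$
\Psi(I)=\mathrm E\Bigl[\prod_{e\in\mathcal F}\xi_e\prod_v\psi_v(X_v)\Bigr].
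$$

For $k_v\ge1$, let $I^v$ be obtained by replacing $g_v(n),\psi_v(n)$ with $g_v(n+1),\psi_v(n+1)$. Repeated superscripts denote repeated shifts.

The choice of edge and the three-way split in the next proof come from the coupling of [11]. See [12] for the bounded-degree zero-freeness theorem.

**Lemma 1.** *Let $L>0$ and $\epsilon=\exp(-L)/16$. Suppose that, for all vertices, edges and $0\le n<k_v$,*

$$
\sum_{e\ni v}x_e\le L,\qquad |\xi_e-1|\le\epsilon^2,\qquad
\left|\frac{\psi_v(n+1)}{\psi_v(n)}-1\right|\le\epsilon^2.
$$

*Then $\Psi(I)\ne0$. For every $v$ with $k_v\ge1$ and every edge $e$,*

$$
\left|\frac{\Psi(I^v)}{\Psi(I)}-1\right|\le\epsilon,\qquad
\left|\frac{\Psi(I)}{\Psi(I-e)}-1\right|\le3\epsilon\min(x_e,1).
$$

*Proof.* The hypotheses are preserved by shifts and edge deletions. Let $\pi_v(I)=\Pr\{X_v=0\}$. Since the vertex weights are nonincreasing, an edge $e$ belongs to $\mathcal F$ with probability $p\le x_e/(1+x_e)$. For $e\ni v$ we have $\pi_v(I)=(1-p)\pi_v(I-e)$. Iterating gives $\pi_v(I)\ge\exp(-L)=16\epsilon$.

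We prove by induction on the number of edges that $\Psi(I)\ne0$ and

$$
\left|\frac{\Psi(I^v)}{\Psi(I)}-1\right|\le\epsilon\left(1-\frac{\pi_v(I)}2\right). \tag{11}
$$

The right side is at most $\epsilon-8\epsilon^2$.

With no edges, $\Psi(I)=\prod_v\psi_v(0)\ne0$. Otherwise take any edge $e=uv$, with inclusion probability $p$, and put $J=I-e$. Conditioning on $e$ gives

$$
\Psi(I)=(1-p)\Psi(J)+p\,\xi_e\Psi(J^{uv}). \tag{12}
$$

Here and below, terms with coefficient zero are omitted. By induction,

$$
\left|\frac{\Psi(I)}{\Psi(J)}-1\right|\le p\bigl[(1+\epsilon^2)(1+\epsilon)^2-1\bigr]\le3\epsilon p. \tag{13}
$$

This proves nonvanishing and the deletion bound.

It remains to prove (11). If $v$ is isolated, the ratio is $\psi_v(1)/\psi_v(0)$, and $\epsilon^2\le\epsilon/2$ suffices.

Otherwise, the law of $I^v$ is the law of $I$ reweighted by $g_v(X_v+1)/g_v(X_v)$. This is a nonincreasing function of $X_v$, so the reweighting cannot increase $\mathrm EX_v$. Hence some edge $e=uv$ has inclusion probabilities $p$ in $I$ and $p'\le p$ in $I^v$. Apply (12) to both instances with this edge:

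$$
\begin{aligned}
\Psi(I^v)-\Psi(I)={}&(1-p)\bigl[\Psi(J^v)-\Psi(J)\bigr]\\
&+p'\bigl[\xi_e\Psi(J^{uvv})-\xi_e\Psi(J^{uv})\bigr]\\
&+(p-p')\bigl[\Psi(J^v)-\xi_e\Psi(J^{uv})\bigr].
\end{aligned}
$$

By induction, the moduli of the three brackets, divided by $|\Psi(J)|$, are at most

$$
\epsilon\bigl(1-\pi_v(J)/2\bigr),\qquad
(1+3\epsilon)(\epsilon-8\epsilon^2),\qquad
(1+\epsilon)\bigl[\epsilon-8\epsilon^2+(1+\epsilon)\epsilon^2\bigr].
$$

The third bound uses (11) for the instance $J^v$ at the vertex $u$. The last two bounds are at most $\epsilon-3\epsilon^2$. Since $(1-p)\pi_v(J)=\pi_v(I)$,

$$
\frac{|\Psi(I^v)-\Psi(I)|}{|\Psi(J)|}
\le\epsilon\left(1-\frac{\pi_v(I)}2\right)-3p\epsilon^2
\le\epsilon\left(1-\frac{\pi_v(I)}2\right)(1-3\epsilon p).
$$

By (13), $|\Psi(I)|\ge(1-3\epsilon p)|\Psi(J)|$. This proves (11). ∎

**Lemma 2.** *Assume A1–A3 and fix $\bar\theta>0$. There is a constant $r\in(0,1]$ such that the following holds for all real $\theta\le\bar\theta$, with $z=e^\theta$.*

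*(a) The functions $\kappa(\theta+s)$ and $T_j(ze^s)$ are analytic for $|s|<r$. There, $|\kappa(\theta+s)-\kappa(\theta)|\le CMz$ and $|T_j(ze^s)|\le C$.*

*(b) For real $|t|\le\pi$,*

$$
|Z(ze^{it})|\le Z(z)e^{-\gamma Mzt^2},\qquad |Z_j(ze^{it})|\le CZ(z)e^{-\gamma Mzt^2}.
$$

*(c) $\kappa'(\theta)\asymp\kappa''(\theta)\asymp Mz$.*

*Proof.* Put $L=\Lambda e^{\bar c\bar\theta}$. At each VBS, $\sum_ja_jz^{c_j}\le\min(L,Lz)$. Since $w_j(n)\le a_j^n$,

$$
1\le G_v(k;z)\le1+Cz,\qquad 0\le k\le K_v. \tag{14}
$$

(a) Replace each cooperative type $j$ by $\ell$ parallel edges with $x_e=a_jz^{c_j}/\ell$ and $\xi_e=\exp(c_js)$. Take $k_v=K_v$ and

$$
g_v(n)=G_v(K_v-n;z),\qquad
\psi_v(n)=\frac{G_v(K_v-n;ze^s)}{G_v(K_v-n;z)}.
$$

The sequence $g_v$ is nonincreasing. At a cooperating VBS, A1 makes each local sequence $w_j(n)z^{c_jn}$ log-concave without internal zeros. Convolutions and partial sums preserve this property, so $g_v$ satisfies the ratio condition.

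By (14), $|\psi_v(n)-1|\le Cz|s|$ for $|s|\le1$. Lemma 1 therefore applies on a disc $|s|<r$ that does not depend on $\ell$, $M$ or $\theta$.

Let $Z^{(\ell)}$ be $Z$ with each cooperative weight $a_j^n/n!$ replaced by $\binom\ell n(a_j/\ell)^n$. Then $\Psi(I)=Z^{(\ell)}(ze^s)/Z^{(\ell)}(z)$. Deleting the edges one at a time writes this ratio as a product of the $M$ factors $\psi_v(0)$ and one factor per edge. For small $r$, each factor is analytic, equals $1$ at $s=0$, and lies within $1/2$ of $1$. Their distances from $1$ sum to at most $CMz$. Summing principal logarithms gives an analytic logarithm bounded by $CMz$.

Shifting the vertices in $\partial j$ reduces their radio capacities by one. By Lemma 1, it multiplies $\Psi$ by a factor of modulus at most $(1+\epsilon)^2$. Since $Z_j^{(\ell)}(z)\le Z^{(\ell)}(z)$, we get $|Z_j^{(\ell)}(ze^s)/Z^{(\ell)}(ze^s)|\le2$.

As $\ell\to\infty$, these polynomials converge coefficientwise to $Z_j$ and $Z$. By Montel's theorem, the logarithms have a locally uniformly convergent subsequence. The bounds pass to the limit, proving (a).

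(b) We use two inequalities for bounded functions of independent real random variables. Harris's inequality [17] says that a coordinatewise nondecreasing function and a coordinatewise nonincreasing function have nonpositive covariance. Finner's inequality [18] says that if $Y_v\ge0$ and each variable enters at most two of the $Y_v$, then $\mathrm E\prod_vY_v\le\prod_v(\mathrm EY_v^2)^{1/2}$.

Work under $\mathrm E_z$. Let $X_v$ count the cooperative sessions at $v$, and let $S_v$ count the c-servers held by its local sessions. Given all cooperative counts, the $S_v$ are independent.

If $X_v=0$, then A3 and (14) show that $S_v$ equals $0$ and $1$ with conditional probabilities $q_0\ge\gamma$ and $q_1\ge\gamma z$. Its conditional characteristic function has squared modulus at most

$$
1-2q_0q_1(1-\cos t)\le1-\gamma zt^2.
$$

Consequently,

$$
\frac{|Z(ze^{it})|}{Z(z)}\le\mathrm E_z\prod_vY_v,\qquad
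Y_v=\bigl(1-\gamma zt^2\mathbf 1\{X_v=0\}\bigr)^{1/2}.
$$

The law of the cooperative counts is that of independent Poisson variables with means $a_jz^{c_j}$, reweighted by the nonincreasing function $\prod_vg_v(X_v)$. The product $\prod_vY_v$ is nondecreasing. By Harris's inequality, its expectation is at most its expectation under the independent law.

Under that law, $\Pr\{X_v=0\}\ge e^{-L}$. Finner's inequality gives the bound $(1-\gamma e^{-L}zt^2)^{M/2}$, proving the claim for $Z$. For $Z_j$, use the reduced capacities, take $Y_v=1$ for $v\in\partial j$, and note that $Z_j(z)\le Z(z)$.

(c) Cauchy's estimate and (a) give $\kappa''(\theta)\le CMz$. Expanding the first inequality of (b) at $t=0$ gives $\kappa''(\theta)\ge\gamma Mz$. Integrate these bounds from $-\infty$, where $\kappa'$ tends to zero. ∎

## Appendix B: Proof of Theorem 1

*Step 1: a Laplace estimate.* Let $N=\kappa'(\theta)$ with $\theta\le\bar\theta$. By Lemma 2, $N\asymp Mz\asymp\sigma_\theta^2$. The function

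$$
h(s)=\kappa(\theta+s)-\kappa(\theta)-Ns
$$

is analytic and $O(N)$ for $|s|<r$. It satisfies $h(0)=h'(0)=0$ and $h''(0)=\sigma_\theta^2$. Hence $2h(s)/(\sigma_\theta s)^2=1+O(|s|)$ on $|s|\le r/2$.

We can therefore fix a constant $0<\rho\le r/16$ such that

$$
\omega(s)=\sigma_\theta s\sqrt{\frac{2h(s)}{\sigma_\theta^2s^2}}
$$

is analytic on $|s|\le4\rho$, with

$$
|\omega'(s)/\sigma_\theta-1|\le1/4. \tag{15}
$$

For $|t|\le\rho$, this gives $|\operatorname{Re}\omega(it)|\le\sigma_\theta|t|/4$ and $|\operatorname{Im}\omega(it)|\ge3\sigma_\theta|t|/4$. Since $h=\omega^2/2$, we have $\operatorname{Re}h(it)\le-\sigma_\theta^2t^2/4$.

Let $A$ be analytic and $O(1)$ on $|s|\le3\rho/2$. For $|t|\le\rho$, Taylor expansion gives

$$
\begin{aligned}
e^{h(it)}A(it)={}&e^{-\sigma_\theta^2t^2/2}\Bigl[A(0)+itA'(0)-\tfrac i6A(0)h'''(0)t^3\Bigr]\\
&+O\bigl((t^2+Nt^4+N^2t^6)e^{-\sigma_\theta^2t^2/4}\bigr).
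\end{aligned}
$$

The odd terms integrate to zero. Writing $\hat p=\phi(y)/\sigma_\theta$, we obtain

$$
\frac{e^{-y^2/2}}{2\pi}\int_{-\rho}^{\rho}e^{h(it)}A(it)\,dt=\hat p\,\bigl(A(0)+O(1/N)\bigr). \tag{16}
$$

We will extract coefficients on the circle $x=ze^{it}$, using $e^{\kappa(\theta)-N\theta}=e^{-y^2/2}$. For $\rho\le|t|\le\pi$ we have $|1-ze^{it}|\ge\sin\rho$. By Lemma 2(b), this arc contributes $O(e^{-y^2/2-\gamma N})=O(\hat p/N)$ to each integral below.

*Step 2: the numerators.* Taking $A=1$ gives

$$
\Pr\{S=N\}=\hat p\,(1+O(1/N)). \tag{17}
$$

Put $F=\Pr\{S\le N\}$. By (2),

$$
F\,(P_j^{\mathrm b}-B_j)=[x^N]\,\frac{T_j(1)Z(x)-x^{c_j}Z_j(x)}{(1-x)Z(1)}.
$$

The function on the right is a polynomial. Near $x=z$, it equals $D_j(x)Z(x)/Z(1)$.

The function $A(s)=D_j(ze^s)$ is analytic and $O(1)$ on $|s|\le3\rho/2$. If $|\theta|\ge2\rho$, this follows directly from Lemma 2(a). Otherwise its singularity at $s=-\theta$ is removable, and it is $O(1)$ on $|s|=4\rho$, so the maximum principle applies. Thus (16) gives

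$$
F\,(P_j^{\mathrm b}-B_j)=\hat p\,\bigl(D_j(z)+O(1/N)\bigr). \tag{18}
$$

*Step 3: the denominator.* We claim that

$$
F=\Phi(y)+\hat p\,\bigl(R+O(1/N)\bigr). \tag{19}
$$

For $\theta\ne0$, Cauchy's formula and the residue at $x=1$ give

$$
F-\mathbf 1\{\theta>0\}=\frac{e^{-y^2/2}}{2\pi}\int_{-\rho}^{\rho}\frac{e^{h(it)}}{1-ze^{it}}\,dt+O(\hat p/N). \tag{20}
$$

Suppose first that $|\theta|\ge2\rho$. By (16), the right side is $\hat p\,((1-z)^{-1}+O(1/N))$. Lemma 2(c) gives $y^2/2=\int_0^\theta t\kappa''(t)\,dt\ge\gamma N$. The Gaussian tail estimate then yields

$$
\Phi(y)-\mathbf 1\{y>0\}=\phi(y)\bigl(-1/y+O(|y|^{-3})\bigr)=\hat p\,\bigl(-\sigma_\theta/y+O(1/N)\bigr).
$$

Subtracting proves (19).

Now suppose that $0<|\theta|<2\rho$. We have $\omega(-\theta)=-y$, and (15) gives $|\omega(s)+y|\ge\frac34\sigma_\theta|s+\theta|$ on $|s|\le4\rho$. Consider

$$
A(s)=\frac1{1-ze^s}+\frac{\omega'(s)}{\omega(s)+y}.
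$$

Its two poles at $-\theta$ cancel. It is $O(1)$ on $|s|=4\rho$, and hence inside. Also $A(0)=R$. By (16), the right side of (20) equals

$$
\hat p\,\bigl(R+O(1/N)\bigr)-\frac{e^{-y^2/2}}{2\pi i}\int_\Gamma\frac{e^{\omega^2/2}}{\omega+y}\,d\omega,
$$

where $\Gamma$ is the path $\omega(it)$, $-\rho\le t\le\rho$.

This path lies in the double cone $|\operatorname{Re}\omega|\le|\operatorname{Im}\omega|/3$, which excludes $-y$. Move it horizontally to the imaginary axis and extend it to infinity. The connecting segments and tails contribute $O(e^{-\gamma N})$ to the integral. Finally,

$$
\frac{e^{-y^2/2}}{2\pi}\int_{-\infty}^{\infty}\frac{e^{-x^2/2}}{y+ix}\,dx=\operatorname{sgn}(y)\Phi(-|y|).
$$

For $y>0$, this identity follows from $(y+ix)^{-1}=\int_0^\infty e^{-(y+ix)t}dt$, and both sides are odd in $y$. This proves (19) for $\theta\ne0$.

If $\theta=0$, multiply each $\lambda_j$ by $x^{c_j}$ and let $x\to1$. The perturbed pools satisfy the assumptions with $2\Lambda$ and have saddle point $-\ln x$. Thus (19) follows by continuity.

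*Step 4: part 1.* Equation (19) says that $F/\hat p=1/H+O(1/N)$. By (17), $F/\hat p\ge1/2$ for $N\ge N_0$. After increasing $N_0$, we get $H>0$ and $\hat p/F=H(1+O(1/N))$. Dividing (17) and (18) by $F$, and using $D_j=O(1)$, proves (5).

*Step 5: part 2.* Let $\tau=\Pr\{S>N-\bar c\}$. If $\tau<1$, then (2) gives

$$
1-B_j-\tau\le1-P_j^{\mathrm b}\le\frac{1-B_j}{1-\tau}.
$$

Hence $|P_j^{\mathrm b}-B_j|\le2\tau$ when $\tau\le1/2$, and this bound is trivial otherwise. For $N>\kappa'(\bar\theta)$, Chernoff's inequality gives

$$
\tau\le\exp\Bigl(\bar c\bar\theta-\int_0^{\bar\theta}t\kappa''(t)\,dt\Bigr)\le Ce^{-\gamma M}.
$$

*Step 6: part 3.* In a basic pool the $U_j$ are independent. Let $q_n$ be the probability that $U_j=n$ under $\mathrm E_z$. Differentiating (10) gives

$$
\lambda_jzT_j'(z)=\sum_{n<n'}q_nq_{n'}\bigl(f_j(n')-f_j(n)\bigr)(n'-n)\ge q_0q_1f_j(1)=\lambda_jzq_0^2.
$$

By (14), $T_j'(z)\ge\gamma$ on $(0,e^{\bar\theta}]$. Since $D_j(z)$ is the average of $T_j'$ between $z$ and $1$, the claim follows. ∎

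## Appendix C: Proofs of Corollary 1 and Theorem 2

Apply Lemma 2 with $\bar\theta=1$. On a fixed complex disc about zero, $\kappa''(\theta)=\sigma^2(1+O(|\theta|))$, and

$$
y=\theta\Bigl(2\int_0^1t\kappa''(t\theta)\,dt\Bigr)^{1/2}.
$$

Thus $\theta\sigma_\theta/y$ is analytic and bounded there, with value $1$ at zero. It follows that $R$ is analytic and bounded. So is each $D_j(e^\theta)$. On a smaller real interval, $R$, $D_j$ and $\ln\sigma_\theta$ therefore have bounded derivatives in $\theta$. Moreover,

$$
y=\sigma\theta(1+O(|\theta|)),\qquad N-\mu=\sigma y+O(y^2),\qquad
\frac{d\theta}{dN}\asymp\frac1M,\qquad \frac{dy}{dN}=\frac\theta y\asymp\frac1{\sqrt M}. \tag{21}
$$

*Corollary 1.* For large $M$ and $|\alpha|\le\alpha_0$, we have $\theta=O(M^{-1/2})$. Hence $y-\alpha$, $\sigma_\theta/\sigma-1$ and $D_j-d_j$ are all $O(M^{-1/2})$, while $R=O(1)$. Substitution in (5) proves (6). Bounded $M$ is absorbed in the constant. ∎

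*Theorem 2, part 1.* Put $D=\max_jD_j$, which is Lipschitz in $\theta$. Choose $\theta_0$ so small that $D\ge d_0/2$ for $|\theta|\le\theta_0$. We may decrease $\theta_0$ further without changing the constants above. Define

$$
m(y)=\frac{\Phi(y)}{\phi(y)}=\int_0^\infty e^{yt-t^2/2}\,dt,\qquad
y_-=\max(-y,0),\qquad \beta=\frac{1+y_-}{\sqrt M}.
$$

The function $m$ is increasing and log-convex, with range $(0,\infty)$. For $y\le0$, it satisfies $m\asymp(1+|y|)^{-1}$ and $m'\asymp(1+|y|)^{-2}$. Hence, for all $y$,

$$
m'(y)/m(y)\ge\gamma/(1+y_-). \tag{22}
$$

Write $\mathcal E(N)=HD=D/(\sigma_\theta m(y)+R)$. We have $R/(\sigma_\theta m)=O(\beta)$ and $\beta\le C(\theta_0+M^{-1/2})$. For small $\theta_0$ and large $M_0$, (21) and (22) give, almost everywhere,

$$
-\frac{d\ln\mathcal E}{dN}\ge\frac{\gamma}{\beta M}-\frac CM\ge\frac{\gamma}{2\beta M}. \tag{23}
$$

Thus $\mathcal E$ is strictly decreasing.

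For $y\le0$ we have $\mathcal E\asymp\beta$, so $\mathcal E$ is bounded below by a positive constant at $\theta=-\theta_0/2$. At $\theta=\theta_0/2$, it is exponentially small in $M$. For suitable $\delta_0$ and $\gamma_0$, the solution $\hat N$ therefore exists, is unique, and has $|\hat\theta|\le\theta_0/2$. Hats denote values at $\hat N$. In addition, $\hat\beta=O(\delta+M^{-1/2})$.

At integers $N$ with $|\theta|\le\theta_0$, Theorem 1 gives

$$
\max_j(P_j^{\mathrm b}-B_j)=\mathcal E(N)\bigl(1+O(1/M)\bigr).
$$

Within distance one of $\hat N$, we have $\beta\asymp\hat\beta$. Take $\varepsilon=C(\delta+M^{-1/2})$ with $C$ large, and then choose $\delta_0,M_0$ so that $\varepsilon<1/2$. By (23), the tolerance is met at every such integer $N\ge\hat N+\varepsilon$ and violated at every such integer $N\le\hat N-\varepsilon$.

For $N>\kappa'(\theta_0)$, use part 2 of Theorem 1 with $\bar\theta=\theta_0$. The tolerance is met there too, after decreasing $\gamma_0$ and increasing $M_0$. This proves (7).

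*Part 2.* The equations $\mathcal E(\hat N)=\delta$ and $m(\alpha^*)=d/(\delta\sigma)$ imply

$$
|\ln m(\hat y)-\ln m(\alpha^*)|\le C(1+|\hat y|)/\sqrt M.
$$

The right side is as small as we wish if $\theta_0$ is small and $M_0$ is large. By (22), $\ln m$ changes by at least a fixed constant between $\hat y$ and each of the points $\hat y\pm(1+|\hat y|)/2$. So $\alpha^*$ lies between these points, and $1+|\alpha^*|\asymp1+|\hat y|$.

Using (22) again gives $|\alpha^*-\hat y|=O((1+\hat y^2)/\sqrt M)$. Together with (21) and (7), this proves (8).

*Part 3.* For $-\theta_0\le\theta\le0$, put

$$
\Delta(\theta)=\max_j[T_j(1)-T_j(z)]=(1-z)D.
$$

Then $\Delta(0)=0$ and $\Delta'=-d+O(|\theta|)$ almost everywhere. For small $\delta_0$, there is thus a unique $\theta_\delta$, and $\theta_\delta=-(\delta/d)(1+O(\delta))$. This gives the stated expansion of $\kappa'(\theta_\delta)$.

Let $M\delta^2\ge C_1$ with $C_1$ large, and put $\zeta=\delta+1/(M\delta^2)$. Since $\mathcal E=O(M^{-1/2})$ for $y\ge0$, we have $\hat y<0$. From $\mathcal E\asymp\beta$ we get $|\hat y|\asymp\delta\sqrt M$ and $|\hat\theta|\asymp\delta$.

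For $y\le-1$, we have $m(y)+1/y=-|y|^{-3}(1+O(y^{-2}))$. Hence

$$
\Delta(\hat\theta)=\frac{\delta(1-\hat z)}{H(\hat N)}=\delta\bigl[1-\hat y^{-2}(1+O(\zeta))\bigr].
$$

It follows that $\hat y^2=(\sigma\delta/d)^2(1+O(\zeta))$ and

$$
\hat\theta-\theta_\delta=\frac{\delta}{d\hat y^2}(1+O(\zeta))=\frac{d}{\delta\sigma^2}(1+O(\zeta)).
$$

Between these two points, $\kappa''=\sigma^2(1+O(\delta))$. This proves (9) with $\hat N$ in place of $N^*$. The difference $N^*-\hat N=O(1)$ is absorbed by the term $(d/\delta)\,O(\delta)$. ∎

## Appendix D: Proof of Theorem 3

There are $\eta>0$ and arbitrarily large 3-regular graphs on $n$ vertices in which every vertex set $W$ has at least $\eta\min(|W|,n-|W|)$ boundary edges [19]. Take such a graph. Place a VBS with one r-server on each half-edge, so that $M=3n$.

Use the following real-time types, each with $c_j=1$:

- a local type of load $1$ on each half-edge;
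- a two-cell type of load $b$ on the two halves of each edge;
- a three-cell type of load $(b+4)^{3/2}$ on the half-edges at each vertex.

Choose the constant $b$ so that $b/(b+4)\ge0.99$ and $(2/\sqrt{b+4})^{\eta/100}\le1/4$. Then A2 and A3 hold with a fixed $\Lambda$.

In the unconstrained pool, let $W$ be the set of vertices with an active three-cell session, and let $|\partial W|$ be its number of boundary edges. Sum over all other sessions. An edge contributes $b+4$, $2$ or $1$ according as it has zero, one or two endpoints in $W$. There are $(3(n-|W|)-|\partial W|)/2$ edges of the first kind. The total weight of $W$ is therefore

$$
(b+4)^{3n/2}\left(\frac2{\sqrt{b+4}}\right)^{|\partial W|}.
$$

This is a ferromagnetic Ising weight, and it is unchanged when $W$ is complemented. Comparison with $W=\varnothing$ gives

$$
\Pr\{0.01n\le|W|\le0.99n\}\le2^n4^{-n}.
$$

So each of the events $|W|>0.99n$ and $|W|<0.01n$ has probability $1/2-o(1)$.

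Let $Y$ count the two-cell sessions. If $|W|>0.99n$, then $S\le|W|+3(n-|W|)\le1.02n$ and $Y\le0.015n$.

If $|W|<0.01n$, at least $1.47n$ edges avoid $W$. Given $W$, each independently carries a two-cell session with probability at least $0.99$. With conditional probability $1-o(1)$, we then have

$$
1.45n\le Y\le S\le3n-Y\le1.55n.
$$

Consequently $\mu\le(1.285+o(1))n$ and $\mathrm EY\ge(0.725-o(1))n$. For $N=\lfloor1.4n\rfloor$, however, $\mathrm E[Y\mid S\le N]\le(0.015+o(1))n$.

Balancing admissions and departures of the $1.5n$ two-cell types gives

$$
b\sum_{j\text{ two-cell}}(P_j^{\mathrm b}-B_j)=\mathrm EY-\mathrm E[Y\mid S\le N]\ge(0.71-o(1))n.
$$

For large $n$, some type thus has extra blocking greater than $\delta_1=0.4/b$. For every $\delta\le\delta_1$, this forces $N^*>1.4n$, and so $N^*-\mu\ge0.1n=M/30$. ∎

## References

[1] J. Liu, S. Zhou, J. Gong, Z. Niu, and S. Xu, "Statistical multiplexing gain analysis of heterogeneous virtual base station pools in cloud radio access networks," *IEEE Trans. Wireless Commun.*, vol. 15, no. 8, pp. 5681–5694, 2016.

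[2] L. Wang and S. Zhou, "On the fronthaul statistical multiplexing gain," arXiv:1701.08266, 2017.

[3] D. Mitra, "Asymptotic analysis and computational methods for a class of simple, circuit-switched networks with blocking," *Adv. Appl. Probab.*, vol. 19, 1987.

[4] P. J. Hunt and F. P. Kelly, "On critically loaded loss networks," *Adv. Appl. Probab.*, vol. 21, 1989.

[5] A. Simonian, J. W. Roberts, F. Théberge, and R. Mazumdar, "Asymptotic estimates for blocking probabilities in a large multi-rate loss network," *Adv. Appl. Probab.*, vol. 29, 1997.

[6] D. Mitra and J. A. Morrison, "Erlang capacity and uniform approximations for shared unbuffered resources," *IEEE/ACM Trans. Netw.*, vol. 2, 1994.

[7] N. Bleistein, "Uniform asymptotic expansions of integrals with stationary point near algebraic singularity," *Comm. Pure Appl. Math.*, vol. 19, 1966.

[8] R. Lugannani and S. Rice, "Saddle point approximation for the distribution of the sum of independent random variables," *Adv. Appl. Probab.*, vol. 12, 1980.

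[9] H. E. Daniels, "Tail probability approximations," *Int. Statist. Rev.*, vol. 55, 1987.

[10] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[11] Z. Chen and Y. Gu, "Fast sampling of $b$-matchings and $b$-edge covers," in *Proc. ACM-SIAM SODA*, 2024; arXiv:2304.14289.

[12] S. Shao and K. Shi, "Coupling independence implies zero-freeness," arXiv:2610.12456, 2026.

[13] V. Jain, W. Perkins, A. Sah, and M. Sawhney, "Approximate counting and sampling via local central limit theorems," arXiv:2108.01161, 2021.

[14] R. L. Dobrushin and B. Tirozzi, "The central limit theorem and the problem of equivalence of ensembles," *Comm. Math. Phys.*, vol. 54, 1977.

[15] F. P. Kelly, "Loss networks," *Ann. Appl. Probab.*, vol. 1, 1991.

[16] B. Luen, K. Ramanan, and I. Ziedins, "Nonmonotonicity of phase transitions in a loss network with controls," arXiv:math/0610321, 2006.

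[17] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[18] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[19] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.
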